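\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\opt}{\mbox{\sc opt}}
\renewcommand{\b}{\mathbf b}

\begin{document}

\title{Using Lotteries to Resist Collusion\\ with Limited Supply and Discrete Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goldberg and Ventre showed that, for digital goods, collusion-resistant lotteries approximate the optimal revenue as well as truthful ones do. We determine how much of this equivalence survives when there are only $k$ copies for $n$ bidders. Valuations come from a finite domain containing $0$, prices are non-negative, and coalitions of at most $c\ge 2$ bidders may exchange money, but not goods.

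For valuations in $\{0,1,\ldots,d\}$ the truthful ratio is the harmonic number $H_d$. We show that the best collusion-resistant ratio is $\Theta(q\log d)$, where $q=\max\{1,\min\{n,cd\}/k\}$, whenever $q\le 2^{0.99d}$. It is $(1+o(1))H_d$ if $k/(cd)\to\infty$. The smallest achievable fractional loss of welfare is $\Theta(cd/k)$, for $d\ge50$, $k\ge cd$ and $n\ge 2k$.

Against coalitions of any size, we find the exact limit of the best ratio as $n/k\to\infty$, for every finite domain containing $0$, and we characterize the domains on which it equals the truthful ratio. On $\{0,1,\ldots,d\}$, with $d\ge 3$, this limit is $5\cdot 2^{d-4}$.
\end{abstract}

\section{Introduction}
An auctioneer who sells lotteries offers each buyer a probability of receiving a good, at a price. Goldberg and Ventre \cite{GV} compare the revenue of such auctions with the optimal revenue \opt, the amount that a seller who knew all valuations could extract. For digital goods they find that resistance to coalitions exchanging side payments costs nothing: the best truthful ratio is attained by a lottery in which the offer to a bidder ignores all other bids.

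They close by suggesting that collusion-resistance may have to be abandoned once supply is limited. If offers ignore the other bids and there is one item, some bidder wins with probability at most $1/n$, whatever he bids. However, the theorem that forces offers to ignore the other bids \cite{GH} needs a continuum of valuations, whereas money comes in discrete units. We therefore ask: when valuations are discrete, how many copies of the good are needed before collusion-resistance is again almost free, and what does it cost when there are fewer?

\subsection{Model and preliminaries}\label{sec:model}
There are $k\ge1$ copies of a good and $n$ risk-neutral bidders, each of whom wants one copy. Valuations and bids belong to a known domain
\[
D=\{B_0,B_1,\ldots,B_d\},\qquad 0=B_0<B_1<\cdots<B_d .
\]
We write $\delta_t=B_t-B_{t-1}$, $\delta=\min_t\delta_t$, $\Delta=\max_t\delta_t$ and $\gamma=\Delta/\delta$. The \emph{integer domain} is $\{0,1,\ldots,d\}$, for which $\gamma=1$.

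A \emph{lottery} assigns to every bid vector $\b\in D^n$ win probabilities $\lambda_i(\b)\in[0,1]$ and prices $p_i(\b)$ such that
\[
\sum_i\lambda_i(\b)\le k,\qquad 0\le p_i(\b)\le b_i\lambda_i(\b).
\]
Such probabilities can always be realized by a random set of at most $k$ winners. Let $u_i(\b)=b_i\lambda_i(\b)-p_i(\b)$ and $u_C=\sum_{i\in C}u_i$. The lottery is \emph{$c$-collusion-resistant} if, for every set $C$ of at most $c$ bidders and all $\b,\b'$ that agree outside $C$,
\begin{equation}\label{eq:cr}
u_C(\b)\ \ge\ \sum_{i\in C}\bigl(b_i\lambda_i(\b')-p_i(\b')\bigr)\ =\ u_C(\b')+\sum_{i\in C}(b_i-b_i')\lambda_i(\b').
\end{equation}
As in \cite{GH,GV}, a coalition may know all valuations and share money, but it does not reallocate goods. The case $c=1$ is truthfulness, and we call the case $c=n$ simply \emph{collusion-resistant}.

We let $\opt(\b)$ be the sum of the $k$ highest bids (of all bids if $n\le k$). A lottery has \emph{ratio} $r$ if $\sum_ip_i(\b)\ge\opt(\b)/r$ for all $\b$. The best ratio of a $c$-collusion-resistant lottery is denoted $r^*(n,k,c)$.

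All these conditions are linear in $(\lambda,p)$. Averaging over the permutations of the bidders therefore preserves them, and in lower bounds we assume that the lottery is \emph{symmetric}, that is, unaffected by renaming bidders. Multiplying all probabilities and prices by a constant in $(0,1]$ preserves (\ref{eq:cr}).

The valuation $0$ represents a bidder who is absent or not interested. Our upper bounds remain valid if it is removed. Our lower bounds need it: without it, selling to fixed bidders at price $B_1$ already has ratio $B_d/B_1$.

\subsection{Our contribution}
Table~\ref{table} collects the bounds. The baseline is the known truthful ratio $T=\sum_{t=1}^d\delta_t/B_t$, which equals $H_d$ on the integer domain.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Setting & Upper bound & Lower bound\\
\hline
Any $D$, $k\ge 8\gamma cd$ & $(1+8\sqrt{\gamma cd/k})\,T$ (Thm \ref{thm:bounded}) & $T$ (Prop.\ \ref{prop:truthful})\\
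\hline
Any $D$, $c=n$ & $R$ (Thm \ref{thm:all:UB}) & $R-o(1)$ as $n/k\to\infty$ (Thm \ref{thm:all:LB})\\
\hline
Integer $D$, $q\le2^{0.99d}$ & $30\,qH_d$ (Thm \ref{thm:grid}) & $\Omega(q\log d)$ (Thm \ref{thm:grid})\\
\hline
Integer $D$, welfare loss & $2cd/k$ (Thm \ref{thm:welfare:UB}) & $\Omega(cd/k)$ (Thm \ref{thm:welfare:LB})\\
\hline
\end{tabular}
\caption{Bounds for $c$-collusion-resistant lotteries, $c\ge2$. The first three rows give revenue ratios; $q=\max\{1,\min\{n,cd\}/k\}$, and $R$ is defined in (\ref{eq:rec}). The last lower bound assumes $d\ge50$, $k\ge cd$ and $n\ge2k$.\label{table}}
\end{table}

Our main result is that, on the integer domain, the critical supply is $cd$, the size of a coalition times the number of positive valuations. Well above it, lotteries that satisfy (\ref{eq:cr}) exactly are asymptotically as good as truthful ones, for any number of bidders. Below it, and for $n\ge cd$, the ratio deteriorates by a factor $\Theta(cd/k)$, until this factor becomes exponential in $d$. For example, the best ratio for one item, pairs of colluders and $n\ge2d$ is $\Theta(d\log d)$. The lottery behind the upper bound clears the market by moving along a one-parameter family of menus. A coalition can improve the menu only by demanding less, and each unit of demand that it gives up costs it a fixed fraction of a bid increment.

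We also solve the problem for coalitions of any size. A two-line recursion computes a number $R$ from the domain. A simple lottery attains ratio $R$ for all $n$ and $k$, and indeed under any matroid constraint, while no better ratio holds for all $n$. We have $R=T$ exactly when consecutive valuations are far enough apart (Corollary~\ref{cor:equal}). On $\{0,1,2,4,\ldots,2^{d-1}\}$ and on $\{0,1,\ldots,d\}$, by contrast, $R$ is exponential in $d$.

In particular, for one item and valuations in $\{L,H\}$, the example that closes \cite{GV}, there is a collusion-resistant lottery of ratio $(2H-L)/H$ for every $n$. This is the same ratio that \cite{GV} obtain for digital goods. Their argument for that example is valid for lotteries that ignore the other bids, but on a finite domain these are not the only collusion-resistant ones. Their approximation theorems do not depend on this point.

One range is left with a gap. If $q$ lies between $2^{(1-o(1))d}$ and $2^dd\log d$, we determine the ratio on the integer domain only within a factor $O(d\log^2d)$, which is polylogarithmic in the ratio itself.

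\paragraph{Roadmap.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:truthful} recalls the truthful ratio. Section~\ref{sec:bounded} constructs the lottery for coalitions of bounded size, and Section~\ref{sec:all} treats coalitions of any size. The lower bounds for the integer domain are in Section~\ref{sec:grid}. Section~\ref{sec:welfare} concerns welfare, and Section~\ref{sec:conclusions} lists open questions.

\subsection{Related works}\label{sec:related}
Goldberg and Hartline \cite{GH} show that, with continuous valuations, collusion-resistant mechanisms are essentially posted prices. They obtain approximately optimal auctions by asking for collusion-resistance only with high probability. Schummer \cite{Sch} proves a related impossibility for pairs of agents. His key step is that the payoff of one agent is continuous in the report of another; our Lemma~\ref{le:influence} is a discrete, quantitative form of that argument.

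The closest positive results are due to Mihal\'ak, Penna and Widmayer \cite{MPW}, who already show that very small domains escape these impossibilities. For procuring $k$ items they give an exactly optimal bribeproof mechanism on three-value domains, and they rule out four values for one item. On two-value domains they also give a mechanism for a divisible good that resists all coalitions. They ask for approximate mechanisms on domains where exact ones do not exist. We give such mechanisms for selling with lotteries on arbitrary finite domains, together with lower bounds.

Nissim, Smorodinsky and Tennenholtz \cite{NST}, building on McSherry and Talwar \cite{MT}, obtain exact truthfulness on finite type spaces by combining small influence with a strict penalty for lying. Section~\ref{sec:bounded} uses this principle. In our setting the supply may be a vanishing fraction of $n$, so there can be no fixed penalty for every lie. We instead make both the penalty and the influence proportional to the demand withheld.

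In the theory of transaction fees, where the seller may also collude, Gafni and Yaish \cite{GY} use discrete bids to obtain positive revenue with unlimited supply. Shi, Chung and Wu \cite{SCW} handle limited supply by diluting a posted price, which resists coalitions up to an additive error. Our scaling step for small $k$ is a dilution of the same kind. Kudva, Dowling and Aswani \cite{KDA} use predictions of who colludes; we assume no such information.

Finally, the ratio $T$ is familiar in revenue management, from booking limits \cite{BQ} and from random prices \cite{EM}; see also \cite{MST}. Proposition~\ref{prop:truthful} is included only for completeness.

\section{The truthful baseline}\label{sec:truthful}
Let $T_0=0$ and $T_t=\sum_{j=1}^t\delta_j/B_j$, so that $T=T_d$. We have $B_t(T_t-1)-B_{t-1}(T_{t-1}-1)=\delta_tT_{t-1}$, and hence
\begin{equation}\label{eq:identity}
B_t(T_t-1)=\sum_{j=1}^{t-1}\delta_{j+1}T_j .
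\end{equation}

Consider a symmetric $c$-collusion-resistant lottery of ratio $r$. Suppose that $m$ bidders bid $B_t$ and all others bid $0$. We let $x_m(t)$ and $y_m(t)$ be the win probability and the utility of each of the $m$ bidders. A bid of $0$ has price and utility $0$, so $y_m(0)=0$. The supply constraint, the ratio and (\ref{eq:cr}) give, respectively,
\begin{align}
x_m(t)&\le k/m,\label{eq:supply}\\
B_tx_m(t)-y_m(t)&\ge \min\{1,k/m\}\,B_t/r,\label{eq:revenue}\\
y_m(t)&\ge y_m(t-1)+\delta_tx_m(t-1)\qquad\text{if } m\le c.\label{eq:down}
\end{align}
For $m\le\min\{c,k\}$, induction on $t$ using (\ref{eq:identity}), (\ref{eq:revenue}) and (\ref{eq:down}) yields
\begin{equation}\label{eq:rent}
y_m(t)\ge B_t(T_t-1)/r,\qquad x_m(t)\ge T_t/r .
\end{equation}

\begin{proposition}\label{prop:truthful}
We have $r^*(n,k,1)=T$, and $T\le r^*(n,k,c)\le\max\{1,n/k\}\,T$ for every $c$.
\end{proposition}
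\begin{proof}
The lower bounds follow from (\ref{eq:rent}) and $x_1(d)\le1$. Draw the price $B_t$ with probability $\delta_t/(B_tT)$, and let $n_t$ be the number of bids that are at least $B_t$. Offering this price to the bidders in a fixed order, while copies last, is truthful. Its expected revenue is $\sum_t\delta_t\min\{k,n_t\}/T=\opt/T$.

Alternatively, offer the price to everybody and multiply all probabilities and payments by $\min\{1,k/n\}$. The outcome of a bidder now depends only on his own bid, so this lottery is collusion-resistant. Its revenue is $\min\{1,k/n\}\sum_ib_i/T$.
\end{proof}

\section{Coalitions of bounded size}\label{sec:bounded}
In this section we construct a lottery whose guarantee does not depend on $n$. Its parameters are $\theta,\epsilon\in(0,1]$ and numbers $0=\ell_0\le\ell_1\le\cdots\le\ell_d\le1$.

Let $\psi(z)=\min\{1,\max\{0,z\}\}$ and $\pi_j=B_j-\theta\delta$ for $j\ge1$. Note that
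\[
B_{j-1}\le\pi_j\le B_j,\qquad \pi_j\ge(1-\theta)B_j .
\]
For each \emph{level} $\tau\in[0,d]$ we define a menu. In it, the bid $B_t$ buys the probability $\alpha_t(\tau)$ at the price $\beta_t(\tau)$, where
\[
\alpha_t(\tau)=e^{-\epsilon\tau/d}\,\ell_t\,\psi(t-\tau),\qquad
\beta_t(\tau)=\sum_{j=1}^t\pi_j\bigl(\alpha_j(\tau)-\alpha_{j-1}(\tau)\bigr).
\]
Since $\alpha_t$ is non-decreasing in $t$, we have $0\le\beta_t\le B_t\alpha_t$.

For a bid vector with $b_i=B_{t_i}$, the \emph{demand} at level $\tau$ is $Z(\b,\tau)=\sum_i\alpha_{t_i}(\tau)$. It is continuous and non-increasing in $\tau$, and it vanishes at $\tau=d$. Let $\tau(\b)$ be the least level at which the demand is at most $k$. The \emph{clearing lottery} serves all bidders from the menu of level $\tau(\b)$.

\begin{lemma}\label{le:clearing}
If $\theta\epsilon k\ge2\gamma cd$, the clearing lottery is $c$-collusion-resistant.
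\end{lemma}
\begin{proof}
At level $\tau$, a truthful bidder of valuation $B_t$ has utility
\[
\varphi_t(\tau)=B_t\alpha_t(\tau)-\beta_t(\tau)=\theta\delta\,\alpha_t(\tau)+\sum_{j=1}^{t-1}\delta_{j+1}\alpha_j(\tau).
\]
This is a combination of $\alpha_1,\ldots,\alpha_d$ with coefficients in $[0,\Delta]$. Each $\alpha_j$ is continuous and non-increasing. At a non-integer $\tau$ exactly one of the functions $\psi(j-\tau)$ has non-zero derivative, so $\sum_j|\alpha_j'(\tau)|\le\epsilon+1\le2$. Hence $\varphi_t$ is non-increasing and $2\Delta$-Lipschitz.

Next, fix a level and let this bidder bid $B_s$ instead. If $s<t$, he loses
\[
\sum_{j=s+1}^t(B_t-\pi_j)(\alpha_j-\alpha_{j-1})\ \ge\ \theta\delta(\alpha_t-\alpha_s).
\]
If $s>t$, he loses $\sum_{j=t+1}^s(\pi_j-B_t)(\alpha_j-\alpha_{j-1})\ge0$. In both cases the loss is at least $\max\{0,\theta\delta(\alpha_t-\alpha_s)\}$.

Now let a coalition $C$ change the true vector $\b$ to $\b'$, and put $\tau=\tau(\b)$ and $\tau'=\tau(\b')$. If $\tau'\ge\tau$, each member $i$ gets at most $\varphi_{t_i}(\tau')\le\varphi_{t_i}(\tau)$, and we are done. Otherwise $\tau>0$, so $Z(\b,\tau)=k$. The function $e^{\epsilon\sigma/d}Z(\b,\sigma)$ is non-increasing in $\sigma$, and therefore
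\[
Z(\b,\tau')-Z(\b',\tau')\ \ge\ ke^{\epsilon(\tau-\tau')/d}-k\ \ge\ \frac{\epsilon k}{d}(\tau-\tau').
\]
Only members of $C$ contribute to the left-hand side. Adding up their losses at level $\tau'$, we find that the coalition obtains at most
\[
\sum_{i\in C}\varphi_{t_i}(\tau')-\frac{\theta\delta\epsilon k}{d}(\tau-\tau')
\ \le\ u_C(\b)+\Bigl(2c\Delta-\frac{\theta\delta\epsilon k}{d}\Bigr)(\tau-\tau')\ \le\ u_C(\b).\qedhere
\]
\end{proof}

\begin{lemma}\label{le:cover}
For $\tau=\tau(\b)$ we have $\sum_i\psi(t_i-\tau)\,b_i\ge\opt(\b)$.
\end{lemma}
\begin{proof}
If $\tau=0$, every positive bid has weight $\psi(t_i)=1$. Otherwise $Z(\b,\tau)=k$, so $\tau<d$ and the weights $\psi(t_i-\tau)$ add up to at least $k$. Put $B=B_{\lfloor\tau\rfloor+1}$. Bids above $B$ have weight $1$ and bids below $B$ have weight $0$. The sum is thus at least $kB+\sum_i\max\{0,b_i-B\}\ge\opt(\b)$.
\end{proof}

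\begin{theorem}\label{thm:bounded}
For every domain $D$ and every $n$,
\[
r^*(n,k,c)\le
\begin{cases}
\bigl(1+8\sqrt{\gamma cd/k}\bigr)\,T&\text{if } k\ge8\gamma cd,\\[2pt]
30\,(\gamma cd/k)\,T&\text{if } k<8\gamma cd.
\end{cases}
\]
\end{theorem}
\begin{proof}
Let $k\ge8\gamma cd$. Take $\ell_t=T_t/T$ and $\theta=\epsilon=\sqrt{2\gamma cd/k}\le1/2$, so that Lemma~\ref{le:clearing} applies. We use $\pi_j\ge(1-\epsilon)B_j$, then $\psi(j-\tau)\le\psi(t-\tau)$ for $j\le t$, and finally (\ref{eq:identity}):
\begin{align*}
\beta_t(\tau)&\ge(1-\epsilon)\Bigl(B_t\alpha_t(\tau)-\sum_{j=1}^{t-1}\delta_{j+1}\alpha_j(\tau)\Bigr)\\
&\ge(1-\epsilon)\,e^{-\epsilon\tau/d}\,\frac{\psi(t-\tau)}{T}\Bigl(B_tT_t-\sum_{j=1}^{t-1}\delta_{j+1}T_j\Bigr)
\ \ge\ (1-\epsilon)e^{-\epsilon}\,\frac{\psi(t-\tau)B_t}{T}.
\end{align*}
By Lemma~\ref{le:cover} the ratio is at most $e^\epsilon T/(1-\epsilon)$. On $[0,1/2]$ the convex function $e^\epsilon/(1-\epsilon)$ is at most $1+5\epsilon$, and also at most $3.3$. The first of these bounds gives the first case.

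If $k<8\gamma cd$, use this lottery for the supply $k'=\lceil8\gamma cd\rceil\le9\gamma cd$, and multiply all probabilities and prices by $k/k'$. The benchmark for $k'$ copies is at least that for $k$ copies. So the ratio is at most $3.3\,Tk'/k$.
\end{proof}

\section{Coalitions of any size}\label{sec:all}
Theorem~\ref{thm:bounded} deteriorates as $c$ grows, but the best ratio does not grow without bound. Set $w_0=a_0=0$ and, for $t=1,\ldots,d$,
\begin{equation}\label{eq:rec}
w_t=w_{t-1}+\delta_ta_{t-1},\qquad a_t=\max\Bigl\{1+\frac{w_t}{B_t},\ \frac{w_t}{\delta_t}\Bigr\},\qquad R=a_d .
\end{equation}
Both sequences are non-decreasing, since $a_t\ge w_t/\delta_t\ge a_{t-1}$. Up to the factor $R$, the numbers $a_t$ and $w_t$ will be the win probability and the utility of a selected bidder who bids $B_t$. The first term of the maximum secures the revenue. The second makes the price per unit of probability at least $B_{t-1}$, so that a bidder who overbids gains nothing from being selected.

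We prove the upper bound in greater generality. Under a matroid constraint the winners must form an independent set, and $\opt$ is the largest total bid of such a set. The case of $k$ copies is that of a uniform matroid.

\begin{theorem}\label{thm:all:UB}
For every domain $D$, every $n$ and every matroid constraint, there is a collusion-resistant lottery of ratio $R$.
\end{theorem}
\begin{proof}
Order the bidders by decreasing bid, breaking ties by index. Let $W(\b)$ be the basis that the greedy algorithm selects in this order. A selected bidder who bids $B_t$ gets the probability $a_t/R$ at the price $(B_ta_t-w_t)/R$. The others get nothing and pay nothing. By (\ref{eq:rec}) this price is at least $B_t/R$, so the revenue is at least $\opt/R$.

Suppose that a bidder of valuation $B_s$ is selected after bidding $B_t$. His utility is $(w_t+(B_s-B_t)a_t)/R$. If $t>s$, this is at most $(w_t-\delta_ta_t)/R\le0$. If $t\le s$, it is at most $w_s/R$, because
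\[
w_s-w_t=\sum_{j=t+1}^s\delta_ja_{j-1}\ge(B_s-B_t)a_t .
\]
Let a coalition $C$ change the true vector $\b$, with $b_i=B_{t_i}$, to $\b'$. Define
\[
S=\{i\in C\cap W(\b'):b_i'\le b_i\},\qquad O=W(\b)\setminus C .
\]
We have just shown that the coalition obtains at most $\sum_{i\in S}w_{t_i}/R$.

We claim that $S\cup O$ is independent. Suppose that it contains a circuit, and let $z$ be the last element of the circuit in the order given by $\b'$. Then $z$ is spanned by its predecessors, so $z\notin W(\b')$, and thus $z\in O$. In passing from $\b'$ to $\b$, the bid of $z$ is unchanged and no bid in the circuit decreases. So $z$ is also last in the order given by $\b$. This contradicts $z\in W(\b)$.

The weights $w_{t_i}$ are non-negative and non-decreasing in $b_i$. The greedy basis $W(\b)$ therefore has maximum weight among independent sets. Comparing it with $S\cup O$ and cancelling $O$ gives
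\[
\sum_{i\in S}w_{t_i}\le\sum_{i\in C\cap W(\b)}w_{t_i}=R\,u_C(\b).\qedhere
\]
\end{proof}

We now show that the second term in (\ref{eq:rec}) is unavoidable. The total utility of the bidders is bounded, and it cannot fall when a bid rises. So, on average, it hardly changes when one more bidder joins a large group of equal bids. This leaves almost no probability for a bidder just below the group, and he must not be tempted to join it.

\begin{theorem}\label{thm:all:LB}
For every domain $D$ there is a constant $\Gamma_D$ such that, for all $n>k$,
\[
\frac1{r^*(n,k,n)}\le\frac1R+\frac{\Gamma_D}{H_n-H_k}.
\]
In particular, $r^*(n,k,n)\to R$ as $n/k\to\infty$.
\end{theorem}
\begin{proof}
Take a symmetric collusion-resistant lottery of ratio $r$, and let $U=\sum_iu_i$. Fix $t\ge1$. Let $\b^m$ be the vector in which the first $m$ bidders bid $B_t$ and the rest bid $0$. For $k<m\le n$, let $\b$ be obtained from $\b^m$ by lowering the bid of bidder $m$ to $B_{t-1}$. Two applications of (\ref{eq:cr}) to the coalition of all bidders give
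\[
U(\b^m)\ \ge\ U(\b)+\delta_t\lambda_m(\b)\ \ge\ U(\b^{m-1})+\delta_t\lambda_m(\b).
\]
Bidder $m$ does not gain by raising his bid from $B_{t-1}$ to $B_t$, and his price is non-negative. Hence
\[
y_m(t)-\delta_tx_m(t)\ \le\ u_m(\b)\ \le\ B_{t-1}\lambda_m(\b)\ \le\ \frac{B_{t-1}}{\delta_t}\bigl(U(\b^m)-U(\b^{m-1})\bigr).
\]
The right-hand sides telescope, and $0\le U\le kB_t$ on these vectors. So
\begin{equation}\label{eq:telescope}
\sum_{m=k+1}^n\bigl(y_m(t)-\delta_tx_m(t)\bigr)\le\frac{kB_{t-1}B_t}{\delta_t}.
\end{equation}

Put $h=H_n-H_k$, and define
\[
X_t=\frac1{kh}\sum_{m=k+1}^nx_m(t),\qquad Y_t=\frac1{kh}\sum_{m=k+1}^ny_m(t).
\]
Then $X_0\ge0$ and $Y_0=0$. For $t\ge1$, inequalities (\ref{eq:down}), (\ref{eq:revenue}) and (\ref{eq:telescope}) give, respectively,
\[
Y_t\ge Y_{t-1}+\delta_tX_{t-1},\qquad X_t\ge\frac1r+\frac{Y_t}{B_t},\qquad X_t\ge\frac{Y_t}{\delta_t}-\frac{B_{t-1}B_t}{\delta_t^2\,h}.
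\]
Comparing with (\ref{eq:rec}), induction on $t$ shows that $Y_t\ge w_t/r-O(1/h)$ and $X_t\ge a_t/r-O(1/h)$, with constants depending only on $D$. By (\ref{eq:supply}) we have $X_d\le1$, which proves the inequality. The limit follows from Theorem~\ref{thm:all:UB}.
\end{proof}

We can now say exactly when the equivalence of \cite{GV} holds for every supply.

\begin{corollary}\label{cor:equal}
We have $r^*(n,k,n)=r^*(n,k,1)$ for all $n$ and $k$ if and only if $B_t\ge T_tB_{t-1}$ for all $t=1,\ldots,d$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:truthful} and Theorems~\ref{thm:all:UB} and~\ref{thm:all:LB}, we must decide when $R=T$. If $a_j=T_j$ for all $j<t$, then $w_t=B_t(T_t-1)$ by (\ref{eq:identity}), and so
\[
a_t=\max\{T_t,\ B_t(T_t-1)/\delta_t\}.
\]
This equals $T_t$ if and only if $B_t\ge T_tB_{t-1}$. If the condition first fails at $t$, then $a_t>T_t$. By induction, $w_j>B_j(T_j-1)$ and $a_j>T_j$ for every $j>t$, so $R>T$.
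\end{proof}

The condition always holds for $d\le2$, and $D=\{0,L,H\}$ has $R=(2H-L)/H$. It also holds if $B_t\ge tB_{t-1}$ for all $t$, since $T_t\le t$. On the integer domain, the sequence $a_1,a_2,\ldots$ begins $1,\frac32,\frac52$ and then doubles, so that
\[
R=5\cdot2^{d-4}\qquad(d\ge3).
\]
On $\{0,1,2,4,\ldots,2^{d-1}\}$ it begins $1,\frac32,2$ and then grows by a factor $\frac32$ at each step. Thus $R=2(3/2)^{d-3}$ for $d\ge3$, while $T=(d+1)/2$.

\section{The case of integer domains}\label{sec:grid}
In this section $D=\{0,1,\ldots,d\}$. We show that the three lotteries seen so far essentially exhaust the possibilities.

\begin{theorem}\label{thm:grid}
Let $d\ge3$, $c\ge2$ and $q=\max\{1,\min\{n,cd\}/k\}$. Write $r^*=r^*(n,k,c)$.
\begin{enumerate}
\item[(a)] We have $r^*\le\min\{30\,qH_d,\ 5\cdot2^{d-4}\}$.
\item[(b)] For each fixed $\eta\in(0,1)$, if $q\le2^{(1-\eta)d}$ then $r^*=\Omega(q\log d)$. The implied constant depends only on $\eta$.
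\item[(c)] For all values of $q$,
\[
\frac1{r^*}\le\frac1{5\cdot2^{d-4}}+\frac{2d(3+\ln d)}{q}.
\]
\end{enumerate}
\end{theorem}

Part (a) combines Proposition~\ref{prop:truthful} with Theorems~\ref{thm:bounded} and~\ref{thm:all:UB}. For the lower bounds, recall from (\ref{eq:rent}) that a good ratio forces the auctioneer to leave some utility to a small group of high bidders. We show that collusion-resistance limits this utility. We first bound the influence of one bid (Lemma~\ref{le:influence}). We then bound all utilities under resistance to pairs (Lemma~\ref{le:pairs}), apply this to blocks of about $c/2$ bidders, and finally pass from a block to a smaller group (Lemma~\ref{le:shrink}).

\begin{lemma}\label{le:influence}
In a $c$-collusion-resistant lottery, $\lambda_j$ is non-decreasing in $b_j$. Moreover, if $\b$ and $\b'$ differ only in the bid of $j$, and $S$ is a set of at most $c-1$ other bidders, then
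\[
|u_S(\b')-u_S(\b)|\le|\lambda_j(\b')-\lambda_j(\b)|.
\]
\end{lemma}
\begin{proof}
Suppose first that $b_j'=b_j+1$. For each $C\ni j$ of size at most $c$, applying (\ref{eq:cr}) in both directions gives
\[
\lambda_j(\b)\le u_C(\b')-u_C(\b)\le\lambda_j(\b').
\]
This proves monotonicity. Take $C=S\cup\{j\}$ and $C=\{j\}$, and subtract, to get the inequality for one step. For several steps, the bounds telescope by monotonicity.
\end{proof}

In the next lemma the supply $\kappa$ may be any positive real number.

\begin{lemma}\label{le:pairs}
Consider a symmetric $2$-collusion-resistant lottery with $N\le d$ bidders and $\sum_i\lambda_i\le\kappa$. Let $\mu=\kappa d/N$, and let $M(t)$ be the largest utility of a bidder of valuation $t$, over all bids of the others. Then
\[
M(d)\le\mu(3+\ln d),\qquad M(t)\le\frac{26\,\mu d}{d+1-t}\quad(1\le t\le d).
\]
\end{lemma}
\begin{proof}
Note that $\kappa\le\mu$. Let $A(t)$ be the largest win probability of a bidder who bids $t$, and let $J=\lceil N/2\rceil$. Start from any bid vector with $b_1=t$. We modify it in two stages, bounding each change of $u_1$ by Lemma~\ref{le:influence}.

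In the first stage we choose $J-1$ bidders other than bidder $1$, one at a time, and lower their bids to $0$. At each step at least $N-J+1\ge J$ bidders are available, so we can choose one whose current win probability is at most $\kappa/J$. In total, $u_1$ changes by at most $\kappa$.

In the second stage we raise the chosen bids to $t$, one at a time. After the $(j-1)$-th step at least $j$ bidders bid $t$. By symmetry, this step changes $u_1$ by at most $\min\{A(t),\kappa/j\}$. At the end at least $J$ bidders bid $t$, so $u_1\le t\kappa/J\le2\mu$. Consequently
\[
M(t)\le3\mu+\sum_{j=2}^J\min\{A(t),\kappa/j\}.
\]
Bounding each minimum by $\mu/j$ proves the first claim. Bounding it by $\sqrt{A(t)\mu/j}$ gives
\begin{equation}\label{eq:sqrt}
M(t)\le3\mu+2\sqrt{\mu dA(t)} .
\end{equation}

Let $K=\max_{1\le t\le d}(d+1-t)M(t)$, and let $t$ attain the maximum. If $t=d$, then $K\le\kappa d\le\mu d$. Otherwise put $z=d+1-t\in[2,d]$ and $t'=t+\lfloor z/2\rfloor\le d$. A bidder of valuation $t'$ could bid $t$, so $M(t')\ge(t'-t)A(t)$. Since $d+1-t'=\lceil z/2\rceil$, we obtain
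\[
A(t)\le\frac{K}{\lfloor z/2\rfloor\lceil z/2\rceil}\le\frac{5K}{z^2}.
\]
Multiplying (\ref{eq:sqrt}) by $z$ now yields $K\le3\mu d+2\sqrt{5\mu dK}$. Hence $K\le(\sqrt5+\sqrt8)^2\mu d\le26\mu d$.
\end{proof}

\begin{lemma}\label{le:shrink}
In a symmetric $c$-collusion-resistant lottery, let $k\le m\le g\le\min\{c,n\}$ and $1\le s\le t\le d$. Then
\[
y_m(s)\le\frac km\,2^{s-t}+y_g(t).
\]
\end{lemma}
\begin{proof}
We use downward induction on $m$, for all $s\le t$ at once. For $m=g$, (\ref{eq:down}) gives $y_g(s)\le y_g(t)$. Let $m<g$. Apply Lemma~\ref{le:influence} to the $m$ bidders who bid $s$, while one more bidder moves from $0$ to $s$. This gives
\[
y_m(s)\le y_{m+1}(s)+\frac{x_{m+1}(s)}m .
\]
If $s=t$, then by (\ref{eq:supply}) and induction the right-hand side is at most
\[
\frac k{m+1}+\frac k{m(m+1)}+y_g(t)=\frac km+y_g(t).
\]
If $s<t$, then $x_{m+1}(s)\le y_{m+1}(s+1)-y_{m+1}(s)$ by (\ref{eq:down}). Therefore
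\[
y_m(s)\le\Bigl(1-\frac1m\Bigr)y_{m+1}(s)+\frac1m\,y_{m+1}(s+1)\le\frac k{m+1}\Bigl(1+\frac1m\Bigr)2^{s-t}+y_g(t),
\]
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}(b) and (c)]
If $q=1$, both claims follow from $r^*\ge H_d$. So assume that $q=\min\{n,cd\}/k>1$; in particular $n\ge2$. Replacing $c$ by $\min\{c,n\}$ does not change $q$, so we may assume $2\le c\le n$. Take a symmetric $c$-collusion-resistant lottery of ratio $r$.

Let $g=\lfloor c/2\rfloor$ and $N=\min\{\lfloor n/g\rfloor,d\}$, so that $gN\ge\min\{n,cd\}/3$. Form $N$ disjoint blocks of $g$ bidders, and fix the remaining bids at $0$. Restrict attention to vectors that are constant on each block. Assign to a block the win probability and price of any one of its members. This defines a symmetric lottery for $N$ bidders with supply $\kappa=k/g$. It is $2$-collusion-resistant, because two blocks contain at most $c$ bidders. Lemma~\ref{le:pairs} applies with $\mu=kd/(gN)\le3d/q$, and gives
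\begin{equation}\label{eq:block}
y_g(d)\le\frac{3d(3+\ln d)}q,\qquad y_g(t)\le\frac{78\,d^2}{q\,(d+1-t)} .
\end{equation}

Let $m=\min\{k,g\}$ and $1\le s\le t\le d$. Then $y_m(s)\le2^{s-t}+y_g(t)$. This follows from (\ref{eq:down}) if $g\le k$, and from Lemma~\ref{le:shrink} otherwise. Together with (\ref{eq:rent}), we get
\begin{equation}\label{eq:master}
\frac{s(H_s-1)}r\le2^{s-t}+y_g(t).
\end{equation}

For (c), take $s=3$ and $t=d$. The left-hand side of (\ref{eq:master}) is $5/(2r)$, and the first bound in (\ref{eq:block}) completes the proof.

For (b), take $s=\lceil\eta d/2\rceil$ and $t=d+1-s\ge s$. Then $2^{s-t}\le2\cdot2^{-(1-\eta)d}\le2/q$, and $y_g(t)\le156\,d/(\eta q)$ by (\ref{eq:block}). So (\ref{eq:master}) implies
\[
r\ \ge\ \frac{\eta^2}{316}\,q\,(H_s-1).
\]
Once $d$ exceeds a constant depending on $\eta$, we have $H_s-1\ge\frac12\ln d$. For the remaining values of $d$, the quantity $q\log d$ is bounded and $r\ge1$ suffices.
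\end{proof}

\section{Social welfare and lotteries}\label{sec:welfare}
The benchmark $\opt(\b)$ is also the largest possible value of the \emph{welfare} $\sum_ib_i\lambda_i(\b)$. For this objective, a truthful auction loses nothing. We show that the loss due to collusion-resistance is again governed by $cd/k$.

\begin{theorem}\label{thm:welfare:UB}
For every domain $D$ and all $n,k,c$, there is a $c$-collusion-resistant lottery whose welfare is always at least $(1-2\gamma cd/k)\,\opt$.
\end{theorem}
\begin{proof}
We may assume that $\epsilon=2\gamma cd/k\le1$. Use the clearing lottery with this $\epsilon$, with $\theta=1$, and with $\ell_t=1$ for $t\ge1$. It is $c$-collusion-resistant by Lemma~\ref{le:clearing}. Its welfare is at least $e^{-\epsilon}\opt$ by Lemma~\ref{le:cover}.
\end{proof}

\begin{theorem}\label{thm:welfare:LB}
On the integer domain, let $d\ge50$, $c\ge2$, $k\ge cd$ and $n\ge2k$. Every $c$-collusion-resistant lottery has welfare less than $\bigl(1-\frac{cd}{4096k}\bigr)\opt$ on some bid vector.
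\end{theorem}
\begin{proof}
Put $K=\lfloor(c-1)d/32\rfloor$ and $s=\lceil d/8\rceil$. Then $cd/128\le K\le k/32$ and $d/8\le s\le d/7$. Suppose that the claim fails for some lottery, which we may take to be symmetric. Since $\opt\le kd$, on every bid vector its welfare falls short of $\opt$ by at most $Kd/32\le Ks/4$. We consider two situations. In both, the first $k-K$ bidders bid $d$, and all bids not mentioned are $0$.

First, let the next $K$ bidders bid $s$. The optimum serves all of them, so each must win with probability at least $3/4$. Raise the first of these bids to $d$, and call the resulting vector $\b$. By truthfulness and symmetry, every bidder who bids $d$ in $\b$ has utility at least $\frac34(d-s)\ge9d/14$.

Second, let the next $8K$ bidders bid $d-s$, and let $X$ be their total win probability. The welfare is at most $dk-sX$, while $\opt=dk-sK$. So $X\le5K/4$, and each of these bidders has utility at most $5d/32$. Raise the first of these bids to $d$, and call the resulting vector $\b'$. By truthfulness, this increases the utility of that bidder by at most $s$. By symmetry, every bidder who bids $d$ in $\b'$ has utility at most $5d/32+d/7<3d/10$.

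Let $S$ consist of $c-1$ of the first $k-K$ bidders. We have shown that $u_S(\b)-u_S(\b')>(c-1)d/3$. But $\b$ and $\b'$ differ in fewer than $8K$ bids, none of them in $S$. By Lemma~\ref{le:influence}, each of these changes $u_S$ by at most $1$. Hence $u_S(\b)-u_S(\b')\le8K\le(c-1)d/4$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have identified two ways in which collusion-resistant lotteries can match truthful ones under limited supply. If the valuations are separated as in Corollary~\ref{cor:equal}, they match them exactly, for every supply and against all coalitions. On any finite domain they match them asymptotically, once the supply is large compared with $\gamma cd$. On the integer domain, with $c\ge2$ and $n\ge cd$, the order $cd$ of this threshold cannot be reduced.

Several questions remain. Theorem~\ref{thm:welfare:LB} shows that the welfare loss persists for every finite supply, but we have no analogous bound for revenue. Is $r^*(n,k,c)$ exactly $T$, for all $n$, once $k$ is large enough in terms of $c$ and $D$? Our lower bounds for bounded coalitions concern the integer domain, and we do not know the critical supply for geometrically spaced valuations. Finally, it would be interesting to close the remaining gap in Theorem~\ref{thm:grid}, and to find out whether Theorem~\ref{thm:all:UB} has a counterpart beyond matroids.

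\end{document}
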